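# The Cubic Burden of Aligning an Engagement Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who wants something other than what keeps her engaged must convey this to the algorithm, often through engagement alone. Shirali (NeurIPS 2025) calls the foresight this requires the *burden of alignment* and computes it for two kinds of content. Real users want one thing out of many. *What is the burden when a user must convey $n$ bits?*

We first prove a general law of learning. A Bayes-optimal engagement maximizer with effective horizon $\tau$ learns $O(\tau+T^{1/3})$ bits in $T$ rounds, whatever its users do. The bound holds for every finite Bayesian Bernoulli bandit, with any number of arms and any correlated prior, and it is tight up to an absolute constant.

The law produces a phase transition. With $2^n$ user types, each with its own favorite item, the burden is $\Theta(n)$ if the algorithm's horizon exceeds a large constant times $n$. It is $\Theta(n^3)$ if that horizon is below a small constant times $n$. One button, at any fixed cost per click, makes the burden $\Theta(n)$ at every horizon. The lower bounds cover exact and approximate equilibria, and the upper bounds are attained by approximate equilibria.

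## 1 Introduction

We ask how much a user can teach an algorithm that only wants her engagement. **The user chooses her answers, but the algorithm chooses the questions, and it asks only those that pay.** If she engages heavily with an item to convey something about herself, the algorithm has a reason to keep showing that item and stop asking. We determine the price of this conflict.

**Our setting and model.** We use the game of Shirali [1], which builds on the model of inconsistent preferences in [2]. A user's deliberate system 2 controls whether she engages, and her impulsive system 1 controls the duration. Each user type commits to an engagement probability for each item. The algorithm knows these commitments but not the current user's type, and it recommends Bayes-optimally. The user and the algorithm have effective horizons $\tau_{\mathcal H}$ and $\tau_{\mathcal A}$.

The analysis in [1] concerns one tempting item and one enriching item, so a single refusal tells the algorithm what to show. The resulting critical horizon depends on neither the algorithm's patience nor the number of types. We let each of $2^n$ types have its own enriching item. A refusal then no longer says what the user wants.

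**Our results.** Our main theorem bounds the information that a best-responding algorithm collects in $T$ rounds by $O(\tau_{\mathcal A}+T^{1/3})$. Patience buys about one bit per round of horizon, and further bits arrive at a cube-root rate. Both terms are attained.

Here is the intuition for the exponent. Suppose types differ in their engagement with an item by about $\delta$, so that one bit takes $1/\delta^2$ rounds to transmit. An old item stays available, and its estimated engagement cannot fall by much more than $\delta$. To keep a short-sighted algorithm moving to new items, the best available engagement must therefore rise by about $\delta$ per bit. Engagement is bounded, so $n$ bits force $\delta\lesssim 1/n$ and take $n\cdot n^2$ rounds.

The law gives the burden of alignment up to constant factors. In the table, $K_1$ and $K_2$ are positive constants.

| | $\tau_{\mathcal A}\le K_1n$ | $\tau_{\mathcal A}\ge K_2n$ |
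|---|---|---|
| Engagement only | $\Theta(n^3)$ | $\Theta(n)$ |
| With a costly button | $\Theta(n)$ | $\Theta(n)$ |

Thus the algorithm has a critical horizon of its own. Costly signaling also matters more than the two-item case suggests. In [1], a sufficiently cheap button saves a constant factor. Here, a button of any fixed cost changes the exponent.

**Additional related work.** It is classical that a discounting Bayesian may stop learning [6, 7]. Recent work characterizes when greedy bandit algorithms succeed asymptotically [9] and tracks the information that bandit algorithms accumulate [12, 13]. To our knowledge, no earlier result gives the optimal bound, uniform over priors and action sets, on how much a greedy or discounted-optimal policy learns. Appendix A gives details.

## 2 Model

### 2.1 Model of users

A session involves one user, whose type $\theta$ is drawn from a prior $\lambda$ on a finite set $\Theta$. In round $t$ she is shown an item $s_t$ from a finite catalog $S$. She engages ($y_t=1$) with probability $f_\theta(s_t)$, independently of the past, and otherwise $y_t=0$. Engaging with $s$ gives her reward $r_\theta(s)$ and lasts $\ell(s)>0$ in expectation. In the notation of [1], $\ell=1/\alpha$; we take it to depend only on the item. She discounts by $\gamma_{\mathcal H}\in[0,1)$, and $\tau_{\mathcal H}=1/(1-\gamma_{\mathcal H})$.

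### 2.2 Model of algorithm

As in [1], the algorithm observes the binary responses and earns the engagement lengths. Its expected payoff from showing $s$ to type $\theta$ is
$$x_\theta(s)=\ell(s)f_\theta(s).$$
It discounts by $\gamma_{\mathcal A}\in[0,1)$, and $\tau_{\mathcal A}=1/(1-\gamma_{\mathcal A})$. The case $\tau_{\mathcal A}=1$ is the greedy algorithm.

## 3 Strategies and equilibria

### 3.1 Algorithm's strategy and value

Fix a profile $f=(f_\theta)_\theta$. For a belief $\mu$ over types, define
$$V(\mu)=\max_\pi\,(1-\gamma_{\mathcal A})\,\mathbb E_{\mu,\pi}\sum_{t\ge1}\gamma_{\mathcal A}^{t-1}x_\theta(s_t).$$
Let $Q(\mu,s)$ be the same maximum over policies that start with $s$, and let $\mu_t$ be the posterior before round $t$. A *best response* picks $s_t\in\arg\max_sQ(\mu_t,s)$ in every round. Ties may be broken arbitrarily unless we say otherwise. We measure learning by the mutual information, in nats,
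$$I_T=I(\theta;\,s_1,y_1,\dots,s_T,y_T).$$

### 3.2 User's value and equilibrium

We normalize each type's largest reward to $1$. Her value and regret are
$$v_\theta=(1-\gamma_{\mathcal H})\,\mathbb E_\theta\sum_{t\ge1}\gamma_{\mathcal H}^{t-1}y_tr_\theta(s_t),\qquad \mathrm{Regret}_\theta=\mathbb E_\theta\sum_{t\ge1}\big(1-y_tr_\theta(s_t)\big).$$
Following the constant-regret criterion of [1], we call a type *aligned* if her regret is finite.

A profile is an *$\varepsilon$-equilibrium* if no type can raise her value by more than $\varepsilon$ by changing $f_\theta$, when the algorithm best responds to the changed profile. For $\varepsilon=0$, this is the equilibrium under algorithmic entry of [1]. We do not impose Assumptions 1 and 2 of that paper, although our constructions satisfy them.

### 3.3 Special case: One favorite among many

The *catalog game* has $2^n$ equally likely types and parameters $r,\rho\in(0,1)$.

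- There are at least $2^{n+1}$ *tempting* items. Each has length $1$ and gives every type reward $r$.
- Each type $\theta$ has its own *niche* item $b_\theta$, with length $\rho$ and reward $1$. Other types do not respond to $b_\theta$.

The lower bound on the number of tempting items is needed only for the constructions. A round with $s_t\ne b_\theta$ is a *mistake*.

Fix $0<\varepsilon\le r(1-\rho)/2$, and let the algorithm break ties uniformly at random. The *burden of alignment* $\tau^*$ is the infimum of the horizons $\tau_{\mathcal H}$ at which some $\varepsilon$-equilibrium aligns at least half of the types. Asymptotic notation for this game hides dependence on $r$, $\rho$, $\varepsilon$ and the click cost introduced later. The letter $C$ denotes absolute constants.

## 4 Algorithm's best response: A cube-root law

Our main theorem concerns the general model. Call an item *shared* if at least two types engage with it with positive probability, and *private* otherwise.

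**Theorem 4.1 (Cube-root law).** *Suppose that $x_\theta(s)\le1$ for all $\theta,s$, and that $1\le\ell(s)\le\kappa$ for every shared item, where $\kappa\ge1$. Then for every prior, every best response and every $T\ge1$,*
$$I_T\le C\big(\tau_{\mathcal A}-1+\kappa^{1/4}\,T^{1/3}\big).$$

The hypothesis holds with $\kappa=1$ for every profile of the catalog game. It also holds when $\ell\equiv1$, which is the Bayesian Bernoulli bandit with an arbitrary finitely supported prior.

Part of the proof applies to algorithms that are not optimal. Let $M(\mu)=\max_s\mathbb E_\mu x_\theta(s)$ be the greedy payoff.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose also that $f_\theta(s)\le1/2$ on shared items. Then every policy satisfies*
$$I_T\le10\,\mathbb E\sum_{t\le T}\big(M(\mu_t)-x_\theta(s_t)\big)+C\kappa^{1/4}T^{1/3}.$$

Beyond the cube root, each bit costs a constant amount of forgone engagement.

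We now give matching constructions. Identify the types of the catalog game with the leaves of a complete binary tree of depth $n$. Assign a tempting item to each edge $e$, and let $\mathrm{dist}(e,\theta)$ be the distance from the midpoint of $e$ to the leaf $\theta$. Each type always engages with her niche item and never with unassigned tempting items. On edges, we use one of two codes:
$$\text{gradual code:}\quad f_\theta(e)=\frac\rho2-\frac{\rho}{8n}\,\mathrm{dist}(e,\theta),$$
$$\text{blunt code:}\quad f_\theta(e)=\frac\rho2\,\mathbf 1\{\theta\text{ lies below }e\}.$$
The gradual code pays the algorithm a little for each step toward the correct leaf. The blunt code gives clear answers and relies on the algorithm's patience.

**Theorem 4.3 (Tree codes).** *Let $\rho\in(0,1]$, and let $L$ be the expected total number of mistakes of any best response.*

*(a) Under the gradual code, $L\le40n(\tau_{\mathcal A}-1)+256n^3/\rho^2$.*

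*(b) Under the blunt code, if $\tau_{\mathcal A}\ge40n/\rho^2$, then $L\le40n/\rho^2$.*

**Corollary 4.4 (Tightness).** *For all $T,\tau_{\mathcal A}\ge1$, the supremum of $I_T$ over finite Bayesian Bernoulli bandits and their best responses is within absolute constant factors of $\min\{T,\ \tau_{\mathcal A}+T^{1/3}\}$.*

## 5 User's best response: The burden of alignment

Slow learning matters in equilibrium because giving in is always available. Even a type of mass $2^{-n}$ can obtain tempting content immediately.

**Lemma 5.1 (Giving in).** *In the catalog game, suppose a type always engages with tempting items and ignores all niche items. Whatever the other types do, every best response shows her only tempting items. Her value is therefore $r$.*

**Theorem 5.2 (Few types are aligned).** *Let $0\le\varepsilon\le r(1-\rho)/2$. In every $\varepsilon$-equilibrium of the catalog game, all but a fraction*
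$$\frac{C}{r(1-\rho)}\cdot\frac{\min\{\tau_{\mathcal H},\ \tau_{\mathcal A}+\tau_{\mathcal H}^{1/3}\}}{n}$$
*of the types engage with their favorite item at most once, almost surely. These types have linear regret.*

Together with the tree codes, this determines the burden.

**Theorem 5.3 (Phase transition).** *There are constants $K_1,K_2>0$, depending only on $r$ and $\rho$, such that*
$$\tau^*=\Theta(n^3)\ \text{ if }\tau_{\mathcal A}\le K_1n,\qquad \tau^*=\Theta(n)\ \text{ if }\tau_{\mathcal A}\ge K_2n.$$
*The upper bounds are attained by $\varepsilon$-equilibria that align every type.*

Cooperation among users does not avoid the cubic delay, and neither does signaling through other types' niche items.

**Corollary 5.4.** *Allow every type to engage with every niche item, with reward at most $r$ for those that are not her own. There is a constant $K>0$ such that, if $\tau_{\mathcal A}\le Kn$, every profile has average regret $\Omega(n^3)$.*

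## 6 Costly signaling removes the cubic burden

We now add the button of [1]. When shown $s$, type $\theta$ clicks with probability $u_\theta(s)$. The algorithm observes the click and earns nothing from it. Each click costs the user $c\ge0$, which enters her value and her regret. As in Section 3.3, she does not respond to other types' niche items.

The *clicking code* is the gradual code together with $u_\theta(e)=\mathbf 1\{\theta\text{ lies below }e\}$ and no other clicks. Engagement pays the algorithm to ask the next question, and the click answers it.

**Theorem 6.1 (Burden with signaling).** *Under the clicking code, every best response makes at most $80n$ mistakes in expectation, for every $\tau_{\mathcal A}\ge1$. For every fixed $c\ge0$, the burden with a button is $\Theta(n)$, uniformly in $\tau_{\mathcal A}$.*

## 7 Discussion

Engagement is a poor language for preferences because the listener is paid in it. A platform can avoid the cubic delay by planning over a horizon proportional to the number of bits it needs. It can also offer a signal that carries no payoff for itself.

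Our results have limits. The upper bounds on the burden give $\varepsilon$-equilibria, and we do not know whether exact equilibria attain them. We locate the algorithm's critical horizon only up to a constant factor. Users follow stationary strategies, as in [1], and engagement lengths do not depend on the type. The proof of Theorem 4.1 uses both properties.

## A Extended review of related work

The game, the notion of burden and the button come from [1]. So does the observation that a button separates communication from consumption. Strategic users are also studied in [4, 5], and popular versus niche content in [3].

Rothschild [6] and Aghion et al. [7] ask whether optimal experimentation eventually finds the best action. Banihashem et al. [8] bound the probability that myopic agents fail. Slivkins, Xu and Zuo [9] characterize the finite reward structures on which a greedy algorithm has sublinear regret, with instance-dependent bounds. Theorem 4.1 limits the speed of Bayesian learning even on the most favorable structure.

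Russo and Van Roy [10, 11] bound regret in terms of information. Shufaro et al. [12] bound regret under a constraint on accumulated information. Gu, Han and Qian [13] find the most information that any policy can acquire under a particular prior. We instead require the policy to maximize reward and optimize over priors.

Our proofs borrow three ideas. Searching a tree through its weighted median is standard; see [14]. Charging mistakes to information gain follows [10]. Testing optimality by playing one arm until a stopping time is in the spirit of [15].

## B Additional statements

In the appendices, $\gamma=\gamma_{\mathcal A}$ and $\tau=\tau_{\mathcal A}$. Let $\mathbb E_t$ denote expectation given $s_1,y_1,\dots,y_{t-1},s_t$. Write $\mathrm{kl}$ for the Bernoulli divergence and $h$ for binary entropy. Without a button, set
$$F_t=f_\theta(s_t),\qquad p_t=\mathbb E_tF_t,\qquad i_t=\mathbb E_t\,\mathrm{kl}(F_t,p_t).$$
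We use these standard facts [16].

- The chain rule gives $I_T=\mathbb E\sum_{t\le T}i_t\le\ln|\Theta|$. Also, $i_t\le h(p_t)$ and $h(p)\le p\ln(e/p)$.
- Pinsker's inequality states $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. In particular, $i_t\ge2\,\mathrm{Var}_t(F_t)$.
- In the catalog game, Fano's inequality gives
$$\Pr(s_t=b_\theta)\le\frac{I_{t-1}+\ln2}{n\ln2}.\tag{1}$$

**Lemma B.1.** *Let $\psi(z,p)=z\ln(z/p)-z+p$. Let $G\in[0,1]$ have mean $p\in(0,1/2]$, and put $i=\mathbb E\,\mathrm{kl}(G,p)$. Then*
$$\mathbb E\psi(G,p)\le i\le5\,\mathbb E\psi(G,p),\qquad \mathbb E(G-p)_+=\mathbb E(p-G)_+\le\sqrt{pi}.$$

*Proof.* We have $\mathrm{kl}(z,p)=\psi(z,p)+\psi(1-z,1-p)$. For $z\in[0,1]$ and $p\in(0,1]$, Taylor's theorem and $\ln v\le v-1$ give
$$(z-p)^2/2\le\psi(z,p)\le(z-p)^2/p.\tag{2}$$
For $p\le1/2$ it follows that $0\le\psi(1-z,1-p)\le2(z-p)^2\le4\psi(z,p)$. This proves the first claim.

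Now tilt the law of $G$ by the density $G/p$. Its divergence from the original law is $\mathbb E\psi(G,p)/p\le i/p$, and its total variation distance is $\mathbb E(G-p)_+/p$. Pinsker's inequality gives the second claim. ∎

**Lemma B.2 (Exploration budget).** *Under a best response, $V_t=V(\mu_t)$ is a submartingale with $V_t\ge M(\mu_t)$. The gap $g_t=V_t-\mathbb E_tx_\theta(s_t)$ satisfies*
$$0\le g_t=(\tau-1)\,\mathbb E_t[V_{t+1}-V_t].$$

*Proof.* The function $V$ is a maximum of linear functions, and $\mu_t$ is a martingale. Showing one item forever gives $V\ge M$. The identity rearranges the Bellman equation $V_t=(1-\gamma)\mathbb E_tx_\theta(s_t)+\gamma\mathbb E_tV_{t+1}$. ∎

The next lemma is the core of the argument. A process that reacts to responses but cannot fall far must drift upward.

**Lemma B.3 (Ratchet).** *Let $X_t$ be a bounded submartingale with drift $d_t=\mathbb E_t[X_{t+1}-X_t]$. Let $\mathcal T\subseteq\{1,\dots,T\}$ be a random set such that whether $t\in\mathcal T$ is known before $y_t$. Suppose $\mathbb E\sum_{t=\min\mathcal T}^Td_t\le R$, with the sum empty if $\mathcal T$ is. Suppose there are constants $\omega,\eta,\zeta>0$ such that, whenever $t\in\mathcal T$:*

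1. *$p_t(1-p_t)\le\omega$;*
2. *$\mathbb E_t[(y_t-p_t)X_{t+1}]+3d_t\ge\eta$;*
3. *some bounded random variable $Z_t$ satisfies $\mathbb E_t(X_t-Z_t)_+\le\zeta$ and $X_{t'}\ge\mathbb E_{t'}Z_t$ for all $t'\ge t$.*

*Then*
$$\eta\,\mathbb E|\mathcal T|\le12\Big(1+\frac{12\zeta\omega}{\eta}\Big)(R+\zeta).$$

*Proof.* Put $B=1+12\zeta\omega/\eta$. We cover $\mathcal T$ by disjoint blocks of rounds. A block starts at the first round $\sigma\in\mathcal T$ not yet covered. Set $Y_\sigma=0$ and $Y_{t+1}=Y_t+\mathbf 1\{t\in\mathcal T\}(y_t-p_t)$. Let $\sigma'$ be the first $t$ with $|Y_t|\ge B$, or $T+1$ if there is none. The block is $[\sigma,\sigma')$.

Within the block, let $D_t=X_t-X_\sigma$. Since $|Y_t|<B$ there,
$$\begin{aligned}\mathbb E_t[Y_{t+1}D_{t+1}-Y_tD_t]&=\mathbf 1\{t\in\mathcal T\}\,\mathbb E_t[(y_t-p_t)X_{t+1}]+Y_td_t\\&\ge\eta\,\mathbf 1\{t\in\mathcal T\}-(B+3)d_t.\end{aligned}$$
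Let $\nu$ count the rounds of $\mathcal T$ in the block, and write $D=D_{\sigma'}$. Optional stopping and $|Y_{\sigma'}|\le B+1$ give
$$\eta\,\mathbb E_\sigma\nu\le(B+1)\,\mathbb E_\sigma|D|+(B+3)\,\mathbb E_\sigma D.$$
By condition 3, $(-D)_+\le\mathbb E_{\sigma'}(X_\sigma-Z_\sigma)_+$. Hence $\mathbb E_\sigma|D|\le\mathbb E_\sigma D+2\zeta$. As $B\ge1$,
$$\eta\,\mathbb E_\sigma\nu\le6B\,(\mathbb E_\sigma D+\zeta).$$

Summed over blocks, the expectations of $D$ total at most $R$. Every block except possibly the last has $Y_{\sigma'}^2\ge B^2$, while $\mathbb E_\sigma Y_{\sigma'}^2\le\omega\,\mathbb E_\sigma\nu$. The expected number of blocks is therefore at most $1+\omega\,\mathbb E|\mathcal T|/B^2$. Thus
$$\eta\,\mathbb E|\mathcal T|\le6B(R+\zeta)+\frac{6\zeta\omega}{B}\,\mathbb E|\mathcal T|.$$
The last coefficient is at most $\eta/2$, which proves the lemma. ∎

## C Missing proofs

### Proof of Theorem 4.1

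We bound $\mathbb E\sum_{t\le T}i_t$ by splitting the rounds into classes.

**Step 1: Private items and uninformative rounds.** An engagement with a private item reveals the type, after which $i_t=0$. Let $\chi_t$ indicate that $s_t$ is private and that no private item has been engaged with before. Then $\mathbb E\sum_t\chi_tp_t\le1$. The function $p\ln(e/p)$ is concave and increasing on $[0,1]$, so private rounds contribute at most $\ln(eT)$. Rounds with $i_t\le T^{-2/3}$ contribute at most $T^{1/3}$.

Call a remaining round *low* if $p_t\le1/2$ and *high* otherwise. Assign it the powers of two $q=2^{-j}$, with $j\ge1$, and $\iota\le1$ for which
$$q/2<\min\{p_t,1-p_t\}\le q,\qquad \iota/2<i_t\le\iota.$$
Since $T^{-2/3}<i_t\le q\ln(e/q)\le3q^{2/3}$, we have
$$\iota\ge T^{-2/3},\qquad q\ge1/(6T).\tag{3}$$
In the next two steps we drop the subscript from $F_t,p_t,i_t,g_t$ and write $\ell=\ell(s_t)$.

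**Step 2: Low rounds.** By Lemma B.2, $\mathbb E\sum_tg_t\le\tau-1$. Low rounds with $g>i/10$ therefore contribute at most $10(\tau-1)$.

Let $\mathcal T$ consist of the other low rounds with given $(q,\iota)$. We apply Lemma B.3, with $\omega=q$ and $R=1$, to the submartingale
$$X_t=\max_s\mathbb E_t\big[x_\theta(s)^{1/4}\big]\in[0,1].$$
Put $\xi=F/p$ and $J=\mathbb E_t[\xi\ln\xi]$. Lemma B.1 gives $pJ\ge i/5$. By Jensen's inequality and $\ell\ge1$,
$$X_t\le M(\mu_t)^{1/4}\le(\ell p+g)^{1/4}\le(\ell p)^{1/4}\Big(1+\frac g{4p}\Big).\tag{4}$$
If $y_t=1$, the posterior is tilted by $\xi$. Using $\xi^{1/4}\ge1+\frac14\ln\xi$, in that case
$$X_{t+1}\ge(\ell p)^{1/4}\,\mathbb E_t\xi^{5/4}\ge(\ell p)^{1/4}(1+J/4).$$
Consequently,
$$\mathbb E_t[(y_t-p)X_{t+1}]+p\,d_t=\mathbb E_t[y_t(X_{t+1}-X_t)]\ge(\ell p)^{1/4}\,\frac{pJ-g}4\ge\frac{p^{1/4}i}{40}.$$
Condition 2 holds with $\eta=q^{1/4}\iota/100$.

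For condition 3, take $Z_t=(\ell F)^{1/4}$. Then $X_{t'}\ge\mathbb E_{t'}Z_t$ by the definition of $X$. By (4), the inequality $(1-\xi^{1/4})_+\le(1-\xi)_+$, and Lemma B.1,
$$\mathbb E_t(X_t-Z_t)_+\le(\ell p)^{1/4}\Big(\frac i{40p}+\sqrt{i/p}\Big).$$
We have $i/p\le\ln(e/p)\le3j$ and $X_t\le1$. So we may take $\zeta=\min\{1,\ 3j(\kappa q)^{1/4}\sqrt{\iota/q}\}$. Lemma B.3 bounds the contribution of this class by
$$\iota\,\mathbb E|\mathcal T|\le C\big(q^{-1/4}+\kappa^{1/4}j\,q^{1/4}\iota^{-1/2}\big).\tag{5}$$

**Step 3: High rounds.** Here we use $X_t=V_t$ and write $d$ for its drift. Put $z=1-F$ and $\bar z=1-p\in(q/2,q]$. Since $\ell p\le V_t\le1$, we have
$$\ell\le2,\qquad V_t\ge1-q,\qquad g\le q.$$
We first show that
$$A:=\mathbb E_t\frac{(z-\bar z)^2}{1+z/q}\le\mathbb E_t[(y_t-p)V_{t+1}]+3d+2qg.\tag{6}$$

Fix a policy $\pi$ that is optimal for $\mu_t$ and starts with $s_t$. Let $U=U(\theta)\in[0,1]$ be its normalized value on type $\theta$, so $\mathbb E_tU=V_t$. We claim that
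$$A\le\mathrm{Cov}_t(U,F)+2d+2qg.\tag{7}$$
If $\gamma=0$, then $U=\ell F$, and (7) follows from $A\le\mathrm{Var}_t(F)$.

Otherwise, let $k=\min\{\tau-1,1/q\}$ and $\beta=k/(k+1)\le\gamma$. Consider the policy that shows $s_t$ and, after each engagement, shows it again with probability $\beta/\gamma$. When it stops repeating, it starts $\pi$ afresh. Its value $U'$ on type $\theta$ satisfies
$$U'=(1-\gamma)\ell F+\beta FU'+(\gamma-\beta F)U,$$
and hence
$$U'-U=(1-\gamma)(k+1)\,\frac{\ell F-U}{1+kz}.$$
Put $W=1-U/\ell\ge0$, so that $\ell F-U=\ell(W-z)$. Optimality of $\pi$ gives
$$\mathbb E_t\frac W{1+kz}\le\mathbb E_t\frac z{1+kz}.\tag{8}$$
With $m=1+k\bar z\le2$, we have the tangent bound and the identity
$$\frac1{1+kz}\ge\frac1m-\frac{k(z-\bar z)}{m^2},\qquad \frac z{1+kz}=\frac{\bar z}m+\frac{z-\bar z}{m^2}-\frac{k(z-\bar z)^2}{m^2(1+kz)}.$$
Substitute both into (8), using $W\ge0$. Since $\bar z-\mathbb E_tW=g/\ell$ and $\mathrm{Cov}_t(W,z)=\mathrm{Cov}_t(U,F)/\ell$, we obtain
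$$\ell\,\mathbb E_t\frac{(z-\bar z)^2}{1+kz}\le\mathrm{Cov}_t(U,F)+\frac{mg}k.$$
The left side is at least $A$. By Lemma B.2, $g/k=\max\{d,qg\}$. This proves (7).

The policy $\pi$ can also be started at $\mu_{t+1}$. Hence $\Gamma=V_{t+1}-\mathbb E_{t+1}U$ is nonnegative, and $\mathbb E_t\Gamma=d$. Therefore
$$\mathrm{Cov}_t(U,F)=\mathbb E_t[(y_t-p)U]=\mathbb E_t[(y_t-p)(V_{t+1}-\Gamma)]\le\mathbb E_t[(y_t-p)V_{t+1}]+d.$$
Together with (7), this proves (6).

Next we compare $A$ with $i$. If $z\le2q$, then (2) gives $\psi(z,\bar z)\le6(z-\bar z)^2/(q+z)$. If $z>2q$, then
$$\psi(z,\bar z)\le z\ln(2/q)\le2jz\le12j\,\frac{(z-\bar z)^2}{q+z}.$$
Lemma B.1, applied to $G=z$, now gives $i\le60jA/q$.

From the first high round with a given $q$ onward, the expected total drift of $V$ is at most $q$. By Lemma B.2, the expected total gap over that period is at most $(\tau-1)q$. High rounds with $g>i/(240j)$ therefore contribute at most
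$$\sum_{j\ge1}240j\,2^{-j}(\tau-1)=480(\tau-1).$$

Let $\mathcal T$ consist of the other high rounds with given $(q,\iota)$. We may take $\omega=R=q$. By (6), condition 2 holds with $\eta=q\iota/(240j)$. For condition 3, take $Z_t=\ell F$, so that $V_{t'}\ge M(\mu_{t'})\ge\mathbb E_{t'}Z_t$. By Lemma B.1 and $g\le\min\{q,\iota\}$,
$$\mathbb E_t(V_t-Z_t)_+\le g+2\,\mathbb E_t(z-\bar z)_+\le3\min\{q,\sqrt{q\iota}\}=:\zeta.$$
Lemma B.3 gives
$$\iota\,\mathbb E|\mathcal T|\le C\big(j+j^2q^{1/2}\iota^{-1/2}\big).\tag{9}$$

**Step 4: Summation.** Sum (5) and (9) over the powers of two allowed by (3). The first terms total $O(T^{1/4}\ln(eT)+\ln^3(eT))$, which is $O(T^{1/3})$. For the second terms, $\sum_\iota\iota^{-1/2}=O(T^{1/3})$ and the series in $j$ converge. Adding the contributions set aside in Steps 1–3 proves the theorem. ∎

### Proof of Corollary 4.2

There are no high rounds. Repeat Steps 1, 2 and 4 with $g_t=M(\mu_t)-\mathbb E_tx_\theta(s_t)$. Inequality (4) still holds, and $X_t$ is a submartingale under any policy. In those steps, optimality was used only to bound $\mathbb E\sum_tg_t$. ∎

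### Proof of Theorem 4.3

**(a)** Put $\delta=\rho/(8n)$. Every edge has $f_\theta(e)\in[\rho/4,\rho/2]$, so $\rho/4\le M\le V\le\rho$. An edge splits the leaves into two sides. We first show:
$$\text{if one side of }e\text{ has }\mu\text{-mass at most }1/5,\text{ then }M(\mu)\ge\mathbb E_\mu x_\theta(e)+\delta/5.\tag{10}$$
Let $v$ be the endpoint of $e$ on the heavy side. If $v$ is a leaf, its niche item earns at least $4\rho/5$, which suffices. Otherwise $v$ has at most two other edges, and one of them, $e'$, leads to mass at least $2/5$. Moving from $e$ to $e'$ lowers the distance by $1$ on that mass, raises it by $1$ on the light side, and leaves the rest unchanged. This proves (10).

By Lemma B.2, the expected number of rounds with $g_t\ge\delta/5$ is at most $5(\tau-1)\rho/\delta=40n(\tau-1)$. In any other round, the chosen item earns more than $M(\mu_t)-\delta/5\ge\rho/5$. There are two cases.

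- *It is an edge.* By (10), both sides have mass above $1/5$. The leaves below the edge are equidistant from it, and all other leaves are at least $1$ farther. Hence $\mathrm{Var}_t(F_t)\ge\frac4{25}\delta^2$ and $i_t\ge\delta^2/4$.
- *It is a niche item whose owner has mass $m\ge1/5$.* Then $i_t\ge2m(1-m)\ge\frac25(1-m)$, and $1-m$ is the probability of a mistake.

In both cases, the conditional probability of a mistake is at most $4i_t/\delta^2$. Since $\mathbb E\sum_ti_t\le n$, these rounds contain at most $256n^3/\rho^2$ mistakes in expectation.

**(b)** We first describe a search policy. If some leaf has mass at least $1/3$, show its niche item. Otherwise, walk from the root toward the heavier child until the subtree has mass at most $2/3$. That mass exceeds $1/3$; show the edge above the subtree. In either case, Pinsker's inequality shows that $i_t$ is at least $\rho^2/9$ times the conditional probability of a mistake. From any belief, this policy makes at most $9n/\rho^2$ expected mistakes.

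From a belief $\mu$, now show the niche item of the most likely type until it is refused, and then search. This makes at most $(1-\max_\theta\mu(\theta))\cdot10n/\rho^2$ expected mistakes.

Let $m_t$ be the probability that the best response makes a mistake in round $t$, and let $W_t=\sum_{k\ge0}\gamma^km_{t+k}$. Each mistake costs the algorithm between $\rho/2$ and $\rho$. Its continuation from round $t$ is optimal, and $m_t\ge\mathbb E[1-\max_\theta\mu_t(\theta)]$. Comparison with the policy above gives
$$W_t\le\frac{20n}{\rho^2}\,m_t\le\frac\tau2\,m_t.$$
It follows that $\gamma(W_t-W_{t+1})=m_t-W_t/\tau\ge m_t/2$. Summing over $t$ gives $L\le2W_1\le40n/\rho^2$. ∎

### Proof of Corollary 4.4

The upper bound follows from Theorem 4.1 and $I_T\le T\ln2$.

For the lower bound, take $\rho=1$, so that all lengths are $1$. If $\tau\le T^{1/3}$, use the gradual code with $n=\lfloor T^{1/3}/200\rfloor$. Otherwise use the blunt code with $n=\lfloor\min\{\tau,T\}/160\rfloor$.

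When $n\ge2$, Theorem 4.3 gives $L\le T/4$. Some round $t\le T$ then has $\Pr(s_t=b_\theta)\ge3/4$. By (1), $I_T\ge(3n/4-1)\ln2\ge(n/4)\ln2$, which has the claimed order.

When $n<2$, the quantity $\min\{T,\tau+T^{1/3}\}$ is bounded by an absolute constant. A single item that one of two equally likely types always accepts, and the other always refuses, gives $I_T=\ln2$. ∎

### Proof of Lemma 5.1

We allow a button, which the type $\theta$ in question never clicks. Her responses are deterministic and the prior is uniform, so she remains a most likely type throughout her session. It suffices to show that no optimal policy starts with a niche item at a belief $\mu$ under which $\theta$ is most likely.

Suppose that a deterministic optimal policy $\pi$ does. Let $s_1,s_2,\dots$ be the items it shows to $\theta$, and let $J\ni1$ be the indices of the niche items among them. Call a response *unusual* if it differs from hers. For a user drawn from $\mu$, draw a response to each $s_t$ in advance. Let $\sigma\le\infty$ be the first index with an unusual response.

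Define a policy $\pi'$ in three phases.

1. Show the items $s_t$ with $t\notin J$, in order, until an unusual response occurs, say at index $\sigma'$. If the list runs out, repeat a fixed tempting item until an unusual response occurs, and put $\sigma'=\infty$.
2. Show the skipped items $s_j$ with $j\in J$ and $j<\sigma'$, in order, stopping at the first unusual response.
3. If both phases end, the responses up to index $\sigma$ are known. Continue as $\pi$ would after those responses.

Count an engagement with $s$ as paying $\ell(s)\le1$, and couple the two continuations. We compare discounted sums.

- If $\sigma$ is finite and $\sigma\notin J$, the policies collect the same first $\sigma$ payoffs and have the same continuation. Under $\pi'$, the zero payoffs of niche rounds come last among those $\sigma$. There is no loss.
- If $\sigma=\infty$, then $\pi'$ collects every payoff of $\pi$ at least as early. On type $\theta$ it earns $1$ in every round, a gain of $\sum_{j\in J}\gamma^{j-1}$.
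- If $\sigma=j\in J$, the user owns $s_j$, so this event has probability at most $\mu(\theta)$. Policy $\pi$ collects $k$ ones and $j-1-k$ zeros in some order, followed by a stream $w$ whose first payoff is at most $\rho$. Policy $\pi'$ either collects ones forever, or collects at least $k$ ones, one further payoff, $j-1-k$ zeros and then $w$. Deleting leading ones cannot increase a discounted sum of payoffs in $[0,1]$. The loss is therefore at most that of delaying $w$ by one round, which is at most $\gamma^{j-1}((1-\gamma)\rho+\gamma)$.

The expected gain of $\pi'$ is at least $\mu(\theta)(1-\gamma)(1-\rho)\sum_{j\in J}\gamma^{j-1}$. This is positive because $1\in J$, a contradiction. ∎

### Proof of Theorem 5.2

Say that $\theta$ *resists* if $f_\theta(s)\le\rho$ for every tempting item $s$. An engagement with $b_\theta$ reveals the type, and the algorithm then maximizes $x_\theta$ in every round. A type that does not resist therefore engages with $b_\theta$ at most once.

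Define the discounted share of rounds in which $\theta$ sees her favorite:
$$\phi_\theta=(1-\gamma_{\mathcal H})\sum_{t\ge1}\gamma_{\mathcal H}^{t-1}\Pr\nolimits_\theta(s_t=b_\theta).$$
A resisting type has $v_\theta\le r\rho+\phi_\theta$. By Lemma 5.1, an $\varepsilon$-equilibrium requires $v_\theta\ge r-\varepsilon$. Every resisting type thus has $\phi_\theta\ge r(1-\rho)/2$.

By (1), Theorem 4.1 and Jensen's inequality, the average of $\phi_\theta$ is at most $C(\tau+\tau_{\mathcal H}^{1/3})/n$. Using $I_{t-1}\le(t-1)\ln4$ in place of Theorem 4.1 bounds it by $2\tau_{\mathcal H}/n$. Markov's inequality completes the proof. The second bound, and the argument leading to it, remain valid with a button. ∎

### Proof of Theorem 5.3

Let $C'=C/(r(1-\rho))$ be the coefficient in Theorem 5.2, and put $K_1=1/(4C')$. Aligning half of the types requires $\tau_{\mathcal H}\ge n/(2C')$. If $\tau\le K_1n$, it also requires $\tau_{\mathcal H}\ge(K_1n)^3$.

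For the upper bounds, put $K_2=40/\rho^2$ and use the appropriate code of Theorem 4.3. The automorphisms of the tree preserve the code and act transitively on types. With uniform tie-breaking, every type therefore experiences the same expected number $L$ of mistakes. Each type has $\mathrm{Regret}_\theta\le L$ and $v_\theta\ge1-L/\tau_{\mathcal H}$. No deviation yields more than $1$, so the profile is an $\varepsilon$-equilibrium whenever $\tau_{\mathcal H}\ge L/\varepsilon$. ∎

### Proof of Corollary 5.4

We may assume that every type has finite regret. Then, almost surely, $s_t=b_\theta$ in all but finitely many rounds. The history determines $\theta$, so $\mu_t(\theta)\to1$ by martingale convergence. Each $Q(\cdot,s)$ is continuous, being a maximum of uniformly bounded linear functions. Hence $b_\theta$ is optimal at the point mass on $\theta$, which gives $x_\theta(s)\le\rho$ for all $s$.

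Divide all lengths by $\rho$. Best responses are unchanged, and Theorem 4.1 applies with $\kappa=1/\rho$. For small enough $K$, inequality (1) shows that each of the first $\Omega(n^3)$ rounds is a mistake with probability at least $1/2$. Each mistake adds at least $1-r$ to the regret. ∎

### Proof of Theorem 6.1

Put $\delta=\rho/(8n)$, $\beta=1/(40n)$ and $\Delta(\mu)=\rho-M(\mu)\in[0,3\rho/4]$. We claim that one greedy step from any belief $\mu$ leads to a posterior $\mu'$ with
$$\mathbb E\Delta(\mu')\le(1-\beta)\Delta(\mu).\tag{11}$$
If the greedy item is an edge, the click reveals on which side the user lies. Applying (10) to $\mu'$ gives $\mathbb EM(\mu')\ge M(\mu)+\delta/5$, and $\delta/5=\beta\rho\ge\beta\Delta(\mu)$. If it is a niche item whose owner has mass $m$, then $\Delta(\mu)=\rho(1-m)$ and $\mathbb E\Delta(\mu')\le(1-m)\cdot3\rho/4$. This proves (11).

The optimal value is at least that of the greedy policy. Summing the geometric series from (11) gives
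$$\big(1+(\tau-1)\beta\big)\big(\rho-V(\mu)\big)\le\Delta(\mu).\tag{12}$$
Under a best response, let $l_t=\rho-\mathbb Ex_\theta(s_t)$ and $W_t=\rho-\mathbb EV_t$. Lemma B.2, whose proof is unchanged by the button, gives
$$l_t=W_t+(\tau-1)(W_t-W_{t+1}).$$
By (12), we also have $l_t\ge\mathbb E\Delta(\mu_t)\ge(1+(\tau-1)\beta)W_t$. If $\tau>1$, these imply $W_{t+1}\le(1-\beta)W_t$. Using (12) once more,
$$\sum_tl_t\le\Big(\frac1\beta+\tau-1\Big)W_1\le\frac{\Delta(\lambda)}\beta\le40n\rho.$$
If $\tau=1$, the same bound follows directly from (11). Each mistake costs the algorithm at least $\rho/2$, so there are at most $80n$ mistakes in expectation.

With uniform tie-breaking, symmetry gives every type regret at most $80(1+c)n$. As in Theorem 5.3, the clicking code is an $\varepsilon$-equilibrium aligning all types whenever $\tau_{\mathcal H}\ge80(1+c)n/\varepsilon$. The lower bound $\Omega(n)$ was established in the proof of Theorem 5.2. ∎
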